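# A Poisson Law for Split Efforts in Relaxed Weapon-Target Assignment with Pareto Values

Claude

*Autonomous unpublished manuscript*

**The weapon-target assignment problem assigns workers to tasks so as to minimize the expected value left uncompleted. It can be decentralized by solving a convex relaxation, breaking ties with a perturbation, and letting each worker take the task that receives its largest effort. This paper asks how many tasks a worker still divides its effort among once all ties are broken. The question is answered for independent Pareto task values of index $\beta$. For every tie-free matrix of success probabilities with row maxima $p_i$, the number of extra tasks used by worker $i$ is stochastically dominated by a Poisson variable of mean $-\beta\log(1-p_i)$, and the relaxed solution is integral with probability at least $\prod_i(1-p_i)^\beta$. For identically distributed values and homogeneous tasks, every vanishing tie-breaking perturbation attains the second bound in the limit. With enough tasks, the workers' counts also approach independent Poisson variables. On large nearly homogeneous or uniformly random instances with such values and enough tasks, every symmetric rule by which workers independently select one of the tasks they use is shown to lose a constant factor.**

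## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ \ell$ | numbers of workers and tasks |
| $p_{ij}$ | probability that worker $i$ completes task $j$ |
| $w_{ij},\ a_{ij}$ | $-\log(1-p_{ij})$ and its logarithm |
| $V_j,\ z_j$ | value of task $j$ and its logarithm |
| $\beta,\ v_j,\ b_j$ | Pareto index, scale of $V_j$, and $\log v_j$ |
| $x_{ij},\ \mathbf x_i$ | effort of worker $i$ on task $j$, and its vector of efforts |
| $y_j,\ L_i$ | load received by task $j$ and load supplied by worker $i$ |
| $\pi_j$ | logarithm of the residual value of task $j$ |
| $F$ | support graph of the relaxed solution |
| $N_i$ | number of tasks used by worker $i$, minus one |
| $\lambda_i$ | Poisson parameter of worker $i$ |

## I. Introduction

The weapon-target assignment (WTA) problem dates to Manne [1] and is NP-hard [2]. A survey is given in [3]. Hendrickson et al. [4] decentralize it through a convex relaxation in which each worker may divide one unit of effort among the tasks. The workers solve the relaxation asynchronously, and each then commits to the task with its largest effort.

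This last step is lossless when the relaxed solution is integral. It is observed in [4] that homogeneous data cause efforts to be divided, and the proposed remedy is to perturb the success probabilities, for example by a function of distance. This raises three questions. How much splitting survives the perturbation? Are some perturbations better than others? What does the remaining splitting cost when each worker rounds by itself?

Rounding errors in continuous versions of WTA were already a concern in [5], and recent solvers keep the integer constraints and approximate the convex objective instead [6, 7]. The standard structural fact is that the relaxation has a solution supported on a forest [8]. This allows at most $\ell-1$ splits in total, but says nothing more about a particular worker or about the chance of integrality. For the related linear Fisher markets, a bounded change of budgets can always be chosen to make an equilibrium integral [9]. To the author's knowledge, the distribution of splits in the WTA relaxation has not been determined.

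This paper studies that distribution when the task values are independent Pareto variables with a common index. Its contributions are:

a) Poisson bounds on splitting for every tie-free probability matrix, which do not depend on the number of tasks;

b) an exact joint law on the event that every residual value stays above its Pareto scale;

c) a proof that, for homogeneous tasks with identically distributed values, all small perturbations give nearly the least possible probability of integrality;

d) a constant-factor loss for symmetric local rounding on two families of large instances with such values and enough tasks.

Three earlier ideas are close to the methods used here. Miller, Peng, and Xu [10, Lemma 4.4] bound the gap between the two largest of several exponentially shifted numbers, which is essentially the integrality bound of Theorem 1 for a single worker. For linear transportation problems with generic costs, each admissible degree sequence on one side belongs to exactly one dual-feasible spanning tree [11, 12]. This is the combinatorial precedent for the independence from tie-breaking found below. Finally, Lemma 2 scales cell volumes as is done for mixed subdivisions [13]. The results here allow any number of interacting workers, unequal effectiveness, and disconnected supports.

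Section II states the problem, and Section III derives the identity on which the analysis rests. Section IV gives the distribution of splits. Section V treats large instances and rounding, and Section VI concludes.

## II. Preliminaries and Problem Statement

Following [4], weapons are called workers and targets are called tasks. Write $w_{ij}=-\log(1-p_{ij})$, $a_{ij}=\log w_{ij}$, and $z_j=\log V_j$. The cost of an effort matrix $\mathbf x$ is
$$
f(\mathbf x)=\sum_{j=1}^{\ell}V_j\prod_{i=1}^m(1-p_{ij})^{x_{ij}}=\sum_{j=1}^{\ell}e^{z_j-y_j(\mathbf x)},\qquad y_j(\mathbf x)=\sum_{i=1}^m w_{ij}x_{ij}.
$$

**Problem 0 (Assignment)** *Minimize $f$ over $\mathbf x\in\{0,1\}^{m\times\ell}$ with $\sum_jx_{ij}=1$ for all $i$.* ◊

**Problem 1 (Relaxation)** *Minimize $f$ over $\mathbf x\ge0$ with $\sum_jx_{ij}\le1$ for all $i$.* ◊

The first assumption formalizes successful tie-breaking. It holds for almost every probability matrix.

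**Assumption 1 (No Ties)** *All $p_{ij}$ lie in $(0,1)$, and the alternating sum of the $a_{ij}$ around every cycle of the complete bipartite worker-task graph is nonzero.* △

**Assumption 2 (Pareto Values)** *The values are independent, and there are $\beta>0$ and $v_j>0$ with $\Pr(V_j>sv_j)=s^{-\beta}$ for $s\ge1$.* △

The scales $v_j$ are arbitrary. Assumption 2 can therefore also be read as a smoothed model [14], in which given values are multiplied by independent factors whose logarithms have mean $1/\beta$. With $b_j=\log v_j$, the density of $\mathbf z$ is
$$
\rho(\mathbf z)=\beta^\ell e^{-\beta\sum_j(z_j-b_j)}\,\mathbb 1[\mathbf z\ge\mathbf b].
$$
It satisfies
$$
\rho(\mathbf z+\mathbf u)\ge e^{-\beta\sum_ju_j}\rho(\mathbf z)\quad\text{for all }\mathbf z\in\mathbb R^\ell,\ \mathbf u\ge0. \tag{1}
$$

Lemma 1 will show that Problem 1 has a unique solution $\mathbf x$. For this solution, define
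$$
N_i=|\{j:x_{ij}>0\}|-1,\qquad L_i=\sum_jw_{ij}x_{ij},\qquad \pi_j=z_j-y_j(\mathbf x).
$$
The goal is to find the distribution of $\mathbf N=(N_1,\dots,N_m)$, the numbers of *splits*. If $\mathbf N=\mathbf 0$, then $\mathbf x$ solves Problem 0.

Throughout, $p_i<1$ is any upper bound on $\max_jp_{ij}$, and
$$
w_i=-\log(1-p_i),\qquad \lambda_i=\beta w_i .
$$
In particular, $\beta L_i\le\lambda_i$.

## III. Derivation of a Scaling Identity

The analysis varies the workers' budgets. Replace the constraints of Problem 1 by $\sum_jx_{ij}\le t_i$, where $\mathbf t\ge0$. For $\boldsymbol\pi\in\mathbb R^\ell$, define the *slack*
$$
s_{ij}(\boldsymbol\pi)=\max_k(\pi_k+a_{ik})-(\pi_j+a_{ij}).
$$
A *state* with budgets $\mathbf t$ is a pair $(\boldsymbol\pi,\mathbf x)$ in which $\mathbf x\ge0$ has row sums $\mathbf t$, and $x_{ij}>0$ only if $s_{ij}(\boldsymbol\pi)=0$. The next lemma is standard (cf. [8]).

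**Lemma 1** *Let Assumption 1 hold. For each $\mathbf z$ and $\mathbf t\ge0$, exactly one state satisfies $\mathbf z=\boldsymbol\pi+\mathbf y(\mathbf x)$. Its effort matrix is the unique minimizer of $f$ and is supported on a forest. The state is Lipschitz in $(\mathbf z,\mathbf t)$.*

*Proof:* The function $f$ is convex, and $\partial f/\partial x_{ij}=-e^{\pi_j+a_{ij}}<0$ with $\boldsymbol\pi=\mathbf z-\mathbf y(\mathbf x)$. Hence the conditions defining a state are exactly the optimality conditions. Strict convexity in $\mathbf y$ makes $\mathbf y$ and $\boldsymbol\pi$ unique. By Assumption 1, the edges of zero slack form a forest. Removing its leaves one at a time determines $\mathbf x$ from $\mathbf t$ and $\mathbf y$.

The graph of the map $(\mathbf z,\mathbf t)\mapsto(\boldsymbol\pi,\mathbf x)$ is a finite union of polyhedra. The map is therefore affine on each of finitely many closed polyhedra covering its convex domain, and so it is Lipschitz. ∎

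Let $\mathbf t>0$, and let $F$ be a forest in which worker $i$ has $n_i+1\ge1$ neighbors. Three sets are associated with $F$:

- $A_F$ is the affine space of all $\boldsymbol\pi$ for which, for each $i$, the quantity $\pi_j+a_{ij}$ is the same at all neighbors $j$ of $i$. It has one free additive constant per component of $F$, counting isolated tasks. Its dimension is $\ell-\sum_in_i$.
- $P_F\subseteq A_F$ is the polyhedron on which all edges of $F$ have zero slack.
- $\Delta_F(\mathbf t)$ is the set of nonnegative matrices with support $F$ and row sums $\mathbf t$. It is a product of relatively open simplices of dimensions $n_i$.

By Lemma 1, the map $(\boldsymbol\pi,\mathbf x)\mapsto\boldsymbol\pi+\mathbf y(\mathbf x)$ is a bijection from $P_F\times\Delta_F(\mathbf t)$ onto the set $R_F(\mathbf t)$ of vectors $\mathbf z$ whose solution has support $F$. The sets $R_F(\mathbf t)$ partition $\mathbb R^\ell$.

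If $P_F$ has empty interior in $A_F$, then $R_F(\mathbf t)$ is null, and such forests are ignored from now on. Otherwise the map extends to an affine bijection from $A_F\times\operatorname{aff}\Delta_F(\mathbf t)$ to $\mathbb R^\ell$, whose linear part does not depend on $\mathbf t$. Thus there is a constant $J_F>0$, independent of $\mathbf t$, such that for all measurable $\psi\ge0$
$$
\int_{R_F(\mathbf t)}\psi(\mathbf z)\,d\mathbf z=J_F\int_{P_F}\int_{\Delta_F(\mathbf t)}\psi\big(\boldsymbol\pi+\mathbf y(\mathbf x)\big)\,d\mathbf x\,d\boldsymbol\pi. \tag{2}
$$

Let $\mathbf t\circ\mathbf x$ denote $\mathbf x$ with row $i$ multiplied by $t_i$.

**Lemma 2** *Let Assumption 1 hold, and regard $\boldsymbol\pi$, $\mathbf x$, and $\mathbf N$ as functions of $\mathbf z$ at unit budgets. For every $\mathbf t>0$,*
$$
\int_{\mathbb R^\ell}\prod_it_i^{N_i}\;\rho\big(\boldsymbol\pi+\mathbf y(\mathbf t\circ\mathbf x)\big)\,d\mathbf z=1. \tag{3}
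$$

*Proof:* The map $\mathbf x\mapsto\mathbf t\circ\mathbf x$ carries $\Delta_F(\mathbf 1)$ onto $\Delta_F(\mathbf t)$ with Jacobian $\prod_it_i^{n_i}$. Applying Eq. (2) at budgets $\mathbf 1$ and $\mathbf t$ shows that the part of the integral over $R_F(\mathbf 1)$ equals $\int_{R_F(\mathbf t)}\rho$. Summing over $F$ gives $1$. ∎

## IV. Distribution of Splits

This section first bounds the splits for arbitrary probability matrices. It then derives an exact law and uses it to show that the bounds are sharp.

### A. Bounds for Arbitrary Success Probabilities

**Theorem 1** *Let Assumptions 1 and 2 hold. For $\mathbf t\in[1,\infty)^m$,*
$$
\mathbb E\prod_it_i^{N_i}\le\prod_ie^{\lambda_i(t_i-1)},
$$
*and the reverse inequality holds for $\mathbf t\in(0,1]^m$. For every set $I$ of workers,*
$$
\Pr(N_i=0\text{ for all }i\in I)\ge\prod_{i\in I}(1-p_i)^\beta. \tag{4}
$$

*Proof:* The vector $\boldsymbol\pi+\mathbf y(\mathbf t\circ\mathbf x)-\mathbf z$ has coordinate sum $\sum_i(t_i-1)L_i$. If $\mathbf t\ge\mathbf 1$, this vector is nonnegative, and Eq. (1) gives
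$$
\rho\big(\boldsymbol\pi+\mathbf y(\mathbf t\circ\mathbf x)\big)\ge\rho(\mathbf z)\prod_ie^{-\lambda_i(t_i-1)}.
$$
If $\mathbf t\le\mathbf 1$, the vector is nonpositive, and Eq. (1) gives the reverse inequality. Substitution in Eq. (3) proves the first two claims. For Eq. (4), let $t_i\downarrow0$ on $I$ and set $t_i=1$ elsewhere. ∎

Consequently, the total number of splits in any group of workers obeys the upper-tail Chernoff bound of the corresponding Poisson variable. For a single worker, the entire distribution can be compared.

**Theorem 2** *Let Assumptions 1 and 2 hold. For every worker $i$ and integer $k\ge0$,*
$$
\Pr(N_i\le k)\ge e^{-\lambda_i}\sum_{r=0}^k\frac{\lambda_i^r}{r!}.
$$

*Proof:* See the appendix. ∎

This bound involves neither the number of tasks, nor the scales $v_j$, nor any other worker. In particular, it still holds after any attrition of other workers that is independent of the values.

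### B. Exact Law

Let $\mathcal E$ be the event that $\pi_j>b_j$ for all $j$, so that every residual value exceeds its Pareto scale. Given $\mathbf z$, let $M_1,\dots,M_m$ be independent Poisson variables with means $\lambda_i-\beta L_i$. The variable $M_i$ is usually zero when worker $i$ uses only tasks with $p_{ij}$ close to $p_i$.

**Theorem 3** *Let Assumptions 1 and 2 hold.*

*(i) On $\mathcal E$, the effort vectors $\mathbf x_1,\dots,\mathbf x_m$ are conditionally independent given $(\boldsymbol\pi,F)$. The density of $\mathbf x_i$ on its simplex is proportional to $e^{-\beta L_i}$.*

*(ii) On an extension of the probability space, there are independent Poisson variables $Z_i$ with means $\lambda_i$ such that, on $\mathcal E$,*
$$
N_i+M_i=Z_i\quad\text{for all }i.
$$

*Proof:* For $\boldsymbol\pi>\mathbf b$ one has $\rho(\boldsymbol\pi+\mathbf y(\mathbf x))=\rho(\boldsymbol\pi)\prod_ie^{-\beta L_i}$. Part (i) now follows from Eq. (2).

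For (ii), fix $\varepsilon>0$ and add an idle task $0$ with
$$
\pi_0=0,\qquad w_{i0}=0,\qquad a_{i0}=\max_{j\ge1}(b_j+a_{ij})+\varepsilon_i .
$$
Choose $\varepsilon_i\in(0,\varepsilon)$ generically, so that the cycle condition of Assumption 1 persists. The states of this extended system are the minimizers of $f-\sum_ie^{a_{i0}}x_{i0}$.

Section III applies to the extended system with two changes. Only leaves other than task $0$ are removed in Lemma 1, which is possible because a tree with an edge has two leaves. Also, the component of task $0$ has no free constant, so $A_F$ still has dimension $\ell-\sum_in_i$.

Mark the extended quantities with tildes, counting task $0$ in $\tilde N_i$. If $\tilde x_{ij}>0$ with $j\ge1$, then $\tilde\pi_j+a_{ij}\ge a_{i0}$, and hence $\tilde\pi_j>b_j$. Rescaling the efforts therefore never moves a coordinate across $b_j$. It follows that, for all $\mathbf z$ and $\mathbf t>0$,
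$$
\rho\big(\tilde{\boldsymbol\pi}+\mathbf y(\mathbf t\circ\tilde{\mathbf x})\big)=\rho(\mathbf z)\prod_ie^{-\beta(t_i-1)\tilde L_i}.
$$
Equation (3) then gives
$$
\mathbb E\prod_it_i^{\tilde N_i+\tilde M_i}=\mathbb E\prod_it_i^{\tilde N_i}e^{(\lambda_i-\beta\tilde L_i)(t_i-1)}=\prod_ie^{\lambda_i(t_i-1)}.
$$
Thus the variables $\tilde N_i+\tilde M_i$ are independent and Poisson with means $\lambda_i$.

If the original state has $\pi_j>b_j+\varepsilon$ for all $j$, then it is also the extended state. Letting $\varepsilon\downarrow0$ shows that, for every $\mathbf n$,
$$
\Pr(\mathbf N+\mathbf M=\mathbf n,\ \mathcal E)\le\prod_ie^{-\lambda_i}\frac{\lambda_i^{n_i}}{n_i!}.
$$
Set $\mathbf Z=\mathbf N+\mathbf M$ on $\mathcal E$. On the complement, draw $\mathbf Z$ from the normalized difference between the two sides. ∎

### C. Homogeneous Tasks

Suppose that each worker is equally effective on all tasks before ties are broken. Different workers may differ in effectiveness, and the perturbation may be designed in any way that does not depend on the values.

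**Corollary 1** *Let Assumptions 1 and 2 hold with all $v_j=1$. Suppose that $e^{-\varepsilon}w_i\le w_{ij}\le w_i$ for all $i,j$, and set $\Lambda=\sum_i\lambda_i$.*

*(i) For $\ell\ge2$, as $\varepsilon\to0$,*
$$
\Pr(\mathbf N=\mathbf 0)=\prod_i(1-p_i)^\beta+O(\varepsilon),
$$
*where the constant depends only on $m$, $\ell$, $\beta$, and the $p_i$.*

*(ii) For every set $I$ of workers, the total variation distance between $(N_i)_{i\in I}$ and independent Poisson variables with means $\lambda_i$ is at most*
$$
\varepsilon\sum_{i\in I}\lambda_i+\Pr(Q\ge K),
$$
*where $Q\sim\operatorname{Poisson}(\Lambda)$ and $K\sim\operatorname{Binomial}(\ell,e^{-\beta\varepsilon})$ are independent.*

*Proof:* Let $W=\sum_iw_i$. Zero slack implies that any task $j$ receiving effort has $\pi_j\ge\pi_k-\varepsilon$ for all $k$.

For (i), suppose that $\mathbf N=\mathbf 0$. If two tasks $j,k$ receive effort, then $z_j-z_k$ is within $\varepsilon$ of one of at most $\ell^m$ constants. This has probability $O(\varepsilon)$. If only one task receives effort, then the two largest coordinates of $\mathbf z$ differ by at least $e^{-\varepsilon}W-\varepsilon$. Their difference is exponential with rate $\beta$, so this has probability at most $e^{-\Lambda}+O(\varepsilon)$. Equation (4) gives the matching lower bound.

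For (ii), note that $\mathbb EM_i\le\varepsilon\lambda_i$. By Theorem 3, it remains to bound $\Pr(\mathcal E^c)$. Almost surely, a task with $\pi_j\le0$ receives effort, which forces $\pi_k\le\varepsilon$ for all $k$. Hence $\mathcal E^c$ implies
$$
\sum_k(z_k-\varepsilon)_+\le\sum_ky_k\le W.
$$
The left side is a sum of $K$ independent exponentials of rate $\beta$. It is at most $W$ with probability $\Pr(Q\ge K)$. ∎

**Remark 1** *The term $\Pr(Q\ge K)$ is exponentially small in $\ell e^{-\beta\varepsilon}$ once that quantity exceeds $\Lambda$ by a fixed factor. Thus Theorem 2 and Eq. (4) are sharp. Among all tie-free matrices with given row bounds $p_i$, perturbed homogeneous matrices are asymptotically the least likely to give an integral solution, however the perturbation is designed.*

## V. Large Instances and Local Rounding

This section lets the numbers of workers and tasks grow in proportion. Fix $p\in(0,1)$, and put $w=-\log(1-p)$ and $\lambda=\beta w$.

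**Assumption 3 (Large Instances)** *Assumption 2 holds with all $v_j=1$. Moreover, $m\to\infty$ and $\ell/m\to\kappa\in(\lambda,\infty)$, and one of the following holds:*

*(a) the probability matrices are deterministic, satisfy Assumption 1, and have $p_{ij}\le p$ and $\min_{i,j}p_{ij}\to p$;*

*(b) the $p_{ij}$ are independent of each other and of the values, and are uniform on a fixed interval $[p_0,p]$ with $0<p_0<p$.* △

Case (a) is an arbitrary vanishing perturbation of homogeneous data. Case (b) includes the probabilities in the random tests of [4], although the values there are uniform rather than Pareto. Below, "with high probability" means with probability tending to one, and random $o(\cdot)$ terms are understood in probability.

### A. Fraction of Undivided Workers

Define the level $\tau=\beta^{-1}\log(\kappa/\lambda)>0$.

**Lemma 3** *Let Assumption 3 hold and fix $\delta>0$. With high probability, every task has $\pi_j\le\tau+\delta$, and every edge $(i,j)$ of $F$ has $\pi_j\ge\tau-\delta$ and $w_{ij}\ge w-\delta$.*

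*Proof:* See the appendix. ∎

**Theorem 4** *Under Assumption 3, any fixed number of the $N_i$ converge jointly to independent Poisson variables of mean $\lambda$. The fraction of workers with $N_i=k$ converges in probability to $e^{-\lambda}\lambda^k/k!$. In particular, the fraction with integral effort converges to $(1-p)^\beta$.*

*Proof:* Apply Theorem 3 with $p_i=p$, conditionally on the probability matrix. Lemma 3 gives $\Pr(\mathcal E)\to1$ and $\max_i\mathbb EM_i\to0$. Hence $\max_i\Pr(N_i\ne Z_i)\to0$. The claims follow from this and the law of large numbers for the $Z_i$. ∎

### B. Cost of Local Rounding

Under a *symmetric local rule*, each worker independently selects one of the tasks that receive its effort. Its selection probabilities depend only on its own positive efforts and are unaffected by relabeling the tasks. Different workers may use different rules. Examples are the largest-effort rule of [4] and selection with probabilities $x_{ij}$.

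Two constants describe the costs. Let $Y$ be exponential with rate $\lambda$, and define
$$
\sigma=\frac1\lambda\log\frac{\lambda}{1-e^{-\lambda}},\qquad c_0=\lambda\Big(\mathbb E\,e^{w(Y-\lceil Y-\sigma\rceil)}-1\Big).
$$
Here $0<\sigma<1/2$, because $1-e^{-\lambda}<\lambda<2\sinh(\lambda/2)$. Next, let $D-1$ be Poisson with mean $\lambda$. Given $D$, let $(U_1,\dots,U_D)$ be uniform on the unit simplex, and define
$$
c_1=\mathbb E\Big[\sum_{k=1}^D\big(e^{wU_k}-1\big)-p\,e^{w\max_kU_k}\Big].
$$

**Theorem 5** *Let Assumption 3 hold. Let $f_0$ and $f_1$ be the optimal values of Problems 0 and 1, and let $f_{\rm loc}$ be the cost produced by any symmetric local rule. Then:*

*(i) $f_1=\big(\kappa\,\mathbb E\min\{V_1,e^\tau\}+o(1)\big)m$ and $f_0=f_1+(e^\tau c_0+o(1))m$;*

*(ii) $f_{\rm loc}\ge f_1+(e^\tau c_1-o(1))m$;*

*(iii) there is $\eta>0$, depending only on $\beta$, $p$, and $\kappa$, such that $f_{\rm loc}\ge(1+\eta)f_0$ with high probability.*

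*Proof:* See the appendix. ∎

For example, take $p=0.9$, $\beta=1$, and $\kappa>\log10$. Only one worker in ten has integral effort, and the formulas give $c_0\approx0.45$ and $c_1\approx0.65$. As $\beta\to0$ with $p$ fixed, $c_0/\lambda$ tends to $\sinh(w/2)/(w/2)-1$, while $c_1/\lambda$ tends to twice that number. In this limit, local rounding costs at least twice the integrality gap $f_0-f_1$.

**Remark 2** *The algorithm in [4] solves a regularized problem, which adds a quadratic term to $f$ and replaces the budget constraints by a quadratic penalty. For fixed tie-free data, its solution tends to the unique solution of Problem 1 as both regularization parameters vanish. By Eq. (2), each worker's largest effort is almost surely unique. Hence, for each instance, sufficiently small regularization gives the same largest-effort assignment as the one analyzed here.*

## VI. Conclusion

For independent Pareto values and tie-free success probabilities, each worker's splitting in the WTA relaxation is bounded by a Poisson law that depends only on the tail index and its own best success probability. With identically distributed values and enough tasks, nearly homogeneous instances attain this law for every tie-breaking perturbation. Under Assumption 3, the resulting loss cannot be removed by any symmetric local rounding rule.

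Two questions remain open. Theorem 3 couples $\mathbf N$ below independent Poisson variables only on $\mathcal E$, and it is not shown here whether such a coupling always exists. The limiting law for $\kappa\le\lambda$ is also not determined.

## Appendix

### Proof of Theorem 2

Take $i=1$. Give worker $1$ the budget $t>0$ and all other workers unit budgets. Let $N(t)$ be the number of splits of worker $1$, and put $G_k(t)=\Pr(N(t)\le k)$. The main step is to show that, for fixed $t$ and $k\ge1$, as $h\downarrow0$,
$$
G_k(t+h)\ge G_k(t)-\lambda_1h\big(G_k(t)-G_{k-1}(t)\big)-O(h^2). \tag{5}
$$
Constants may depend on $t$ and on the instance.

One observation is used twice. If two affine functions of $\mathbf z$ have linearly independent linear parts, then both are $O(h)$ with probability $O(h^2)$. This follows by conditioning on all but two suitable coordinates. On each $R_F(t)$, the same applies to affine functions on $A_F\times\operatorname{aff}\Delta_F(t)$.

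*Step 1: Double jumps are rare.* Suppose that $N(t+h)\ge N(t)+2$, and let $F$ be the support at budget $t$. Worker $1$ then acquires two new tasks $j,j'$. By Lipschitz continuity, the slacks $s_{1j}$ and $s_{1j'}$ are $O(h)$ at budget $t$. Both are affine on $P_F$.

If one of these tasks lies in the component of worker $1$, its slack is constant on $P_F$. If the two tasks share another component, the difference of their slacks is constant. These constants are alternating sums around cycles, so they are nonzero, and neither case occurs for small $h$. Otherwise, three distinct components are involved and the two slacks have independent linear parts. Therefore
$$
\Pr\big(N(t)\le k-1,\ N(t+h)\le k\big)\ge G_{k-1}(t)-O(h^2). \tag{6}
$$

*Step 2: Extra budget increases each existing effort.* Fix a forest $F$ with $n_1=k$. On this support the state is an affine function of $(\mathbf z,t)$. Let $(\dot{\boldsymbol\pi},\dot{\mathbf x})$ be its derivative in $t$. Then $\dot{\boldsymbol\pi}+\mathbf y(\dot{\mathbf x})=0$, the first row of $\dot{\mathbf x}$ sums to one, and the other rows sum to zero.

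On the component of worker $1$, the vector $\dot{\boldsymbol\pi}$ has a common value $-c$. Root this component at worker $1$. For a task $j$ with parent $i$,
$$
w_{ij}\dot x_{ij}=c+\sum_{i'\text{ child of }j}w_{i'j}\sum_{j'\text{ child of }i'}\dot x_{i'j'} .
$$
By induction from the leaves, each such $\dot x_{ij}$ is a positive multiple of $c$. Since the first row sums to one, $c>0$ and $\dot{\mathbf x}_1$ is a probability vector.

*Step 3: Translation.* Put $u_j=w_{1j}\dot x_{1j}$, so that $\mathbf u\ge0$ and $\sum_ju_j\le w_1$. Let $\mathbf z\in R_F(t)$ have state $(\boldsymbol\pi,\mathbf x)$, and set $\mathbf z'=\mathbf z+h\mathbf u$. At budget $t+h$, the state of $\mathbf z'$ is $(\boldsymbol\pi,\mathbf x')$, where $\mathbf x'$ is $\mathbf x$ with $h\dot{\mathbf x}_1$ added to its first row. In particular, $\mathbf z'\in R_F(t+h)$.

Call $\mathbf z$ *exceptional* if $N(t)<k$ for the vector $\mathbf z'$. This has two consequences.

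1. Some positive entry of $\mathbf x_1'$ vanishes when the budget returns to $t$. By Lipschitz continuity, $x_{1j}=O(h)$ for some neighbor $j$ of worker $1$.
2. The pair $(\boldsymbol\pi-h\dot{\boldsymbol\pi},\mathbf x'-h\dot{\mathbf x})$ has first row $\mathbf x_1$, so it cannot be the state of $\mathbf z'$ at budget $t$. It satisfies all the required equations. It must therefore violate an inequality defining $P_F$ or the nonnegativity of another row. Hence one of finitely many nonconstant affine functions of $(\boldsymbol\pi,\mathbf x_2,\dots,\mathbf x_m)$ is $O(h)$.

The function $x_{1j}$ is nonconstant because $k\ge1$, and the two functions depend on different factors of the product. Exceptional vectors therefore have probability $O(h^2)$.

By Eq. (1), translation by $h\mathbf u$ retains at least the fraction $e^{-\lambda_1h}$ of the probability of any set. The translates for different $F$ lie in the disjoint sets $R_F(t+h)$. Summing over $F$ gives
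$$
\Pr\big(N(t)\ge k,\ N(t+h)=k\big)\ge e^{-\lambda_1h}\Pr\big(N(t)=k\big)-O(h^2). \tag{7}
$$
Adding Eqs. (6) and (7) proves Eq. (5).

*Step 4: Integration.* For each $t>0$, almost every $\mathbf z$ is interior to some $R_F(t)$ and keeps the support $F$ at nearby budgets. Hence $G_k$ is continuous on $(0,\infty)$.

Put $H_k(t)=e^{\lambda_1t}G_k(t)$. Budget $t$ is equivalent to a unit budget with weights $tw_{1j}$, and this change preserves Assumption 1. Equation (4) therefore gives $H_k(t)\ge H_0(t)\ge1$. By Eq. (5), the lower right derivative of $H_k$ is at least $\lambda_1H_{k-1}$. Consequently,
$$
H_k(t)\ge1+\lambda_1\int_0^tH_{k-1}(s)\,ds .
$$
Induction yields $H_k(t)\ge\sum_{r=0}^k(\lambda_1t)^r/r!$, and $t=1$ gives the theorem. ∎

### Proof of Lemma 3

Take $\delta<\tau/2$. Let $\pi^*=\max_j\pi_j$ and $\mu_i=\max_j(\pi_j+a_{ij})-\log w$. Every edge of $F$ satisfies
$$
\mu_i=\pi_j+\log(w_{ij}/w)\le\pi_j. \tag{8}
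$$
Call any pair $(i,j)$ *good* if $w_{ij}\ge e^{-\delta}w$. A good pair satisfies $\mu_i\ge\pi_j-\delta$. For fixed $s\ge0$, the law of large numbers gives
$$
\frac1m\sum_j(z_j-s)_+\to w\,e^{\beta(\tau-s)}. \tag{9}
$$
Since $\sum_j(z_j-\pi^*)_+\le\sum_jy_j\le mw$, it follows that $\pi^*\ge\tau-\delta$ with high probability.

It is next shown that, with high probability, $\mu_i\ge\pi^*-3\delta$ for all $i$. In case (a) this is immediate, because all pairs are eventually good. In case (b), pairs are good independently with a fixed probability $g>0$, and the following statements hold with high probability.

Every task has at least $gm/2$ good workers. The good workers of a task attaining $\pi^*$ have $\mu_i\ge\pi^*-\delta$. By Eq. (8), they work only on $T=\{j:\pi_j\ge\pi^*-\delta\}$. On $T$ one has $y_j\le z_j$, so $\sum_{j\in T}z_j=\Omega(m)$. Since $\sum_jz_j^2=O(m)$, the Cauchy–Schwarz inequality gives $|T|\ge\theta m$ for a constant $\theta>0$. Because $z_j\ge\pi^*-\delta$ on $T$, it also follows that $\pi^*\le s_0$ for a constant $s_0$.

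Choose an integer $C$ with $m^C2^\ell(1-g)^{C\theta m}\to0$. By a union bound, any $C$ workers and any set of at least $\theta m$ tasks contain a good pair. Hence fewer than $C$ workers have $\mu_i<\pi^*-2\delta$.

Finally, every worker has $\Omega(m)$ good tasks with $z_j\ge s_0$. If some worker had $\mu_i<\pi^*-3\delta$, all these tasks would have $\pi_j<\pi^*-2\delta$, and hence load at least $2\delta$. By Eq. (8), fewer than $C$ workers could supply this load. Their total load is at most $Cw$, which is a contradiction.

Equation (8) now shows that every edge of $F$ has $\pi_j\ge\pi^*-3\delta$ and $w_{ij}\ge e^{-3\delta}w$. Therefore
$$
e^{-3\delta}mw\le\sum_jy_j\le\sum_j(z_j-\pi^*+3\delta)_+ ,
$$
and Eq. (9) gives $\pi^*\le\tau+O(\delta)$. As $\delta$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 5

*Part (i).* Lemma 3 implies $\max_j|\pi_j-\min\{z_j,\tau\}|\to0$ in probability, which gives the formula for $f_1$.

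Put $\tau'=\tau+w\sigma$ and $k_j^*=\max\{0,\lceil(z_j-\tau')/w\rceil\}$. There are $(\lambda+o(1))m$ tasks with $z_j>\tau$, and for these tasks $(z_j-\tau)/w$ is distributed as $Y$. The choice of $\sigma$ gives $\mathbb E\lceil Y-\sigma\rceil=1/\lambda$. Hence
$$
\sum_jk_j^*=m+o(m),\qquad f^*:=\sum_je^{z_j-wk_j^*}=f_1+(e^\tau c_0+o(1))m .
$$
The function $k\mapsto e^{z_j-wk}+pe^{\tau'}k$ has increments $p(e^{\tau'}-e^{z_j-wk})$, so it is minimized over the nonnegative integers at $k_j^*$. Since $w_{ij}\le w$, any assignment with $k_j$ workers on task $j$ costs at least
$$
f^*-o(m)+p\sum_j\big(e^{z_j-wk_j}-e^{\tau'}\big)_+ . \tag{10}
$$
The $o(m)$ term does not depend on the assignment. Thus $f_0\ge f^*-o(m)$.

For the reverse bound, fix $0<\delta<\lambda$ and define $k_j$ like $k_j^*$, with $\tau'+\delta$ in place of $\tau'$. With high probability, $m-\sum_jk_j=\Omega(m)$ and $\max_jk_j=O(\log m)$. Process the tasks in order, giving task $j$ exactly $k_j$ unused workers with $w_{ij}\ge w-\delta$. This is eventually always possible in case (a). In case (b), each column is independent of the earlier choices, so each step fails with exponentially small probability.

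Assign the remaining workers arbitrarily. The cost is at most $\sum_je^{z_j-(w-\delta)k_j}$. Each term is bounded by $e^{\tau'+\delta+\delta k_j^*}$, which is integrable. The law of large numbers, followed by dominated convergence as $\delta\downarrow0$, gives $f_0\le f^*+o(m)$.

*Preparation for (ii) and (iii).* Let $\mathbf X$ be the rounded assignment, and put $D_i=N_i+1$. Let $\mathcal G$ be generated by the probability matrix, $\boldsymbol\pi$, and $F$. For a constant $C$ depending only on $\beta,p,\kappa$, the following $\mathcal G$-measurable statements hold with high probability:

- the conclusions of Lemma 3 hold with some sequence $\delta=\delta_m\to0$;
- $\sum_iD_i^2\le Cm$, because $N_i\le Z_i$ on $\mathcal E$;
- $\mathbb E[\sum_jz_j^2\mid\mathcal G]\le Cm$, because $m^{-1}\sum_jz_j^2$ converges to a constant in $L^1$.

Condition on $\mathcal G$ and assume these statements. By Theorem 3(i), the pairs $(\mathbf x_i,\mathbf X_i)$ are independent, and the density of $\mathbf x_i$ is within a factor $e^{\beta\delta}$ of uniform.

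Fix $R$, and let $B$ be the set of tasks of degree greater than $R$ in $F$. Call the other tasks *light*. Then $|B|\le Cm/R$. For large $m$, every edge satisfies $\mathbb E[x_{ij}\mid\mathcal G]\ge1/(2D_i)$, $w_{ij}\ge w/2$, and $y_j\le z_j$. Therefore
$$
\sum_{(i,j)\in F,\ j\in B}\frac1{D_i}\le\frac4w\,\mathbb E\Big[\sum_{j\in B}z_j\,\Big|\,\mathcal G\Big]\le\frac4w\sqrt{Cm|B|}=O(mR^{-1/2}).
$$
Since $\sum_{(i,j)\in F}D_i\le Cm$, Cauchy–Schwarz shows that only $O(mR^{-1/4})$ edges meet $B$.

Consider any sum over light tasks of uniformly bounded terms, each depending only on the workers adjacent to its task. Changing $(\mathbf x_i,\mathbf X_i)$ changes this sum by $O(D_i)$. By the Efron–Stein inequality [15], the variance of a function of independent variables is at most the sum of the squares of such bounds. The sum therefore has variance $O(m)$ and lies within $o(m)$ of its conditional mean.

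*Part (ii).* Tasks that receive no effort are unaffected by rounding. Any other task $j$ contributes
$$
e^{\pi_j}\Big(\prod_{i:(i,j)\in F}e^{w_{ij}(x_{ij}-X_{ij})}-1\Big)
$$
to $f_{\rm loc}-f_1$. Suppose first that $\mathbf x_i$ is exactly uniform on a simplex with $d$ coordinates. Symmetry and the identity $e^{-wX_{ij}}=1-pX_{ij}$ give
$$
\mathbb E\,e^{w(x_{ij}-X_{ij})}\ge\varphi(d):=\frac1d\,\mathbb E\Big[\sum_{k=1}^de^{wU_k}-p\,e^{w\max_kU_k}\,\Big|\,D=d\Big],
$$
with equality for the largest-effort rule. For that rule $\mathbb E(x_{ij}-X_{ij})=0$, so Jensen's inequality gives $\varphi(d)\ge1$. Also $\varphi(d)\le e^w$.

For numbers $\varphi_i\ge1$, one has $\prod_i\varphi_i-1\ge\sum_i(\varphi_i-1)$. A light task therefore has conditional mean contribution at least
$$
e^\tau\sum_{i:(i,j)\in F}\big(\varphi(D_i)-1\big)-o(1),
$$
uniformly in $j$. Each task in $B$ contributes at least $-e^{\tau+\delta}$. By the concentration established above,
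$$
f_{\rm loc}-f_1\ge e^\tau\sum_iD_i\big(\varphi(D_i)-1\big)-O(mR^{-1/4})-o(m).
$$
The terms of the sum are nonnegative, and $c_1=\mathbb E[D(\varphi(D)-1)]$. Theorem 4 thus bounds the sum below by $(c_1-o(1))m$. Letting $R\to\infty$ proves (ii).

*Part (iii).* Fix $\sigma'\in(\sigma,1/2)$. By Theorem 4, the workers with $D_i=2$ have $(2\lambda e^{-\lambda}+o(1))m$ edges. For a sufficiently large fixed $R$, at least $\lambda e^{-\lambda}m/R$ light tasks are therefore adjacent to such a worker.

Consider one such task $j$ and one such adjacent worker $i$. Both efforts of worker $i$ are at least $\sigma'$ with probability $1-2\sigma'+o(1)$. By symmetry, the event $x_{ij}\ge\sigma'$, $X_{ij}=0$ has probability at least $1/2-\sigma'-o(1)$. Every other adjacent worker that splits rejects $j$ with probability at least $1/2-o(1)$. For workers that do not split, rounding changes nothing.

By independence, with conditional probability at least $(1/2-\sigma')2^{-R}-o(1)$,
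$$
z_j-w\sum_iX_{ij}\ge\tau+w\sigma'-(R+1)\delta .
$$
For large $m$, the right side exceeds $\tau'$ by a positive constant. By concentration, this inequality holds at $\Omega(m)$ tasks with high probability. Equation (10) then gives $f_{\rm loc}\ge f^*+\Omega(m)$. Since $f_0=f^*+o(m)=O(m)$, part (iii) follows. ∎
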